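# Integer Multicommodity Flow in Graphs of Bounded Treewidth: Full Profit with Additive Violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unit requests, each with a profit, in an undirected network with edge capacities. Chekuri, Mydlarz and Shepherd showed that on a ring the entire profit of the linear programming relaxation can be obtained integrally if every capacity is raised by an additive constant. They asked whether the same is true on a tree, and Könemann, Parekh and Pritchard proved that it is.

Our main result is that this holds in every graph of bounded treewidth. In treewidth $k$, any fractional solution can be rounded in polynomial time, with no loss of profit, so that the load of each edge grows by at most a polynomial $c(k)$. The bound does not depend on the size of the graph, the number of requests or the capacities.

For fixed $k$ and large minimum capacity $u_{\min}$, this gives a $(1+O(1/u_{\min}))$-approximation without capacity violation. That is the best possible order even for trees, unless P = NP. For unsplittable requests of arbitrary sizes we obtain the full profit within capacities $(1+\epsilon)u_e+2c(k)d_{\max}/\epsilon$, for any $\epsilon\in(0,1]$.

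**Keywords:** integer multicommodity flow, treewidth, relaxed integrality gap, iterated rounding, approximation algorithm.

## 1 Introduction

Let $G=(V,E)$ be an undirected *supply graph* on $n$ vertices with positive integer capacities $u_e$. Let $F$ be a collection of *demands*. A demand $f$ has two distinct terminals, a size $d_f>0$ and a profit $w_f\ge0$. A *routing* consists of a set $S\subseteq F$ and one path joining the terminals of each $f\in S$. We look for a routing of maximum profit that respects the capacities.

The natural relaxation, denoted (LP), has a variable $x_{f,P}\ge 0$ for each demand $f$ and each path $P$ joining its terminals:

$$\max\sum_f w_fx_f\qquad\text{s.t.}\qquad x_f=\sum_P x_{f,P}\le1\quad\forall f\in F,\qquad x(e):=\sum_f\sum_{P\ni e}d_fx_{f,P}\le u_e\quad\forall e\in E.$$

All sizes are 1 unless we say otherwise. Following Chekuri, Mydlarz and Shepherd [6], we say that the *$c$-relaxed integrality gap is 1* if there is always a routing within capacities $u_e+c$ whose profit is at least the value of (LP). Such a routing loses no multiplicative factor in either profit or capacity. We ask which supply graphs have this property for a constant $c$, and begin with what is known.

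(1) *Trees:* The integrality gap is at most 4 [6], recently improved to $5/2$ [11]. Whether the $c$-relaxed gap is 1 for some constant $c$ was left open in [6]. Könemann, Parekh and Pritchard [13] proved this with $c=2$. They also showed that the best approximation ratio without violation is $1+\Theta(1/u_{\min})$, unless P = NP.

(2) *Rings:* The $5.5$-relaxed gap is 1 [6].

(3) *Outerplanar graphs:* The weighted problem has a 224-approximation [16]. If all demands can be fully routed fractionally, they can be routed unsplittably with additive violation $3.6d_{\max}$ [1], and in fact $2d_{\max}$ [3].

(4) *Series-parallel graphs:* Fully routable demands can be routed unsplittably within $2u_e+7.2d_{\max}$ [2]; see also [8] for unit demands. An additive bound is known in series-parallel *digraphs* [15], but that result does not cover the undirected setting.

(5) *Treewidth $k$:* For unit profits the integrality gap is $2^{O(k)}$ [7], and in fact $O(k^3)$ [9].

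(6) *General graphs:* Randomized rounding [17] has additive error $O(\sqrt{u_e\log n}+\log n)$. The $c$-relaxed gap is unbounded for every constant $c$ [4].

**Contribution of this paper:** We show that the results for trees and rings are special cases of a theorem about treewidth.

**Theorem 1.1** *There is a polynomial $c$ with the following property. Let $G$ be an undirected graph of treewidth at most $k$, and let $x$ be a feasible solution to (LP) with unit demands. Then there is a random routing such that*

1. *each demand $f$ is routed with probability exactly $x_f$, and*
2. *in every outcome, each edge $e$ lies on at most $x(e)+c(k)$ paths.*

*Given a rational $x$, we can find in deterministic polynomial time a routing that satisfies 2, has profit at least $\sum_fw_fx_f$, and routes every demand with $x_f=1$.*

Thus the $c(k)$-relaxed gap is 1. By (6), some dependence on $k$ is necessary. We know of no earlier additive constant even for undirected series-parallel graphs with all $x_f=1$. Section 5 gives consequences for approximation without violation, congestion, flow-cut gaps and demands of arbitrary size.

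Rounding separately at each level of a balanced separator hierarchy accumulates an error at each of its $\log n$ levels. We avoid this in three steps. In Section 2 we decompose the graph so that all separators can be connected simultaneously with bounded congestion. In Section 3 we show that, along a chain of separators, it is enough to conserve flow exactly at those where many paths end. In Section 4 we run a single iterated rounding process, in which these few separators are paid for by places where many terminals are concentrated.

We use several ideas from earlier work. The decomposition adapts that of Bojańczyk and Pilipczuk [5] to edge cuts. In particular, the device of dividing the most frequent request between two paths is theirs. The rank count extends the counting argument for trees in [13]. The reduction to half-integral solutions is the bit-by-bit rounding of discrepancy theory [14].

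We assume $k\ge1$. A quantity is *bounded*, written $O^*(1)$, if its absolute value is at most a fixed polynomial in $k$. We write $\delta(X)$ for the set of edges leaving $X$. We allow walks in place of paths, since shortening a walk only reduces loads.

## 2 Decomposing the Supply Graph

We may treat components separately, so let $G$ be connected.

**Lemma 2.1** *In proving Theorem 1.1 we may replace the assumption on treewidth by the following. For some bounded $r$, there is a laminar family $\mathcal L$ containing $V$ and all singletons, such that each $X\in\mathcal L$ induces a connected subgraph, has $|\delta(X)|\le r$, and has at most $2r$ children in $\mathcal L$.*

**Proof:** Compute a rooted tree decomposition of bounded width $k'$ [10]. Arrange that each node has at most two children, and that each edge is assigned to its own node whose bag contains its ends.

Replace each vertex by one copy for each bag containing it, and join its copies in adjacent bags. Place each original edge between the copies at its node. The new graph has maximum degree at most 4, and $G$ is a contraction of it. Fractional solutions lift to it, and routings project back, without increasing the load on any original edge.

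Build the set of copies in the subtree of a node $t$ by uniting the sets of its children and then adding the copies at $t$ one at a time. The nonempty sets so obtained, together with the singletons, form a laminar family. Each has at most $r=4(k'+1)$ leaving edges, and each non-singleton is the disjoint union of two smaller members.

Let $\mathcal L$ consist of the components of the subgraphs induced by these sets. It is laminar and has the same bound on cuts. For a non-singleton $X\in\mathcal L$, let $Y=Y_1\cup Y_2$ be the smallest set of the first family containing $X$. Then $X$ is partitioned into proper subsets that are components of $Y_1$ or $Y_2$. There are at most $2r$ of these, since each has a leaving edge. ■

### 2.1 Blocks

A *split* of a connected graph is a decomposition into edge-disjoint *pieces* indexed by the nodes of a tree, such that each vertex lies in one piece or in two adjacent pieces. The vertices shared by two adjacent pieces form a *separator*.

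The *torso* of a piece is obtained by adding a clique of *virtual edges* on each of its separators. The two torsos at a separator have separate copies of this clique. Every torso is connected, because a path that leaves a piece must return through the same separator.

A subfamily $\mathcal T\subseteq\mathcal L$ containing $V$ is a rooted tree under inclusion, and defines a split as follows. Subdivide each edge once for every $X\in\mathcal T$ that it leaves, in the natural order. Let $Z_X$ be the set of subdivision vertices created for $X$. The piece of $X$ is the part of the graph between $Z_X$ and the sets $Z_Y$ of its children $Y$.

We call the torso of this piece the *block* $X$. Let $G_X$ be obtained from $G[X]$ by contracting each child of $X$ in $\mathcal T$. The *width* of a vertex order is the largest number of edges leaving a prefix.

**Lemma 2.2** *We can choose $\mathcal T$ so that:*

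(a) *each $G_X$ has a vertex order of width at most $(2r+4)r$;*

(b) *all pairs of vertices lying in a common separator can be joined by paths in the subdivided graph, with each edge used at most $2r^4$ times in total.*

**Proof:** We work from the top down. Each chosen set $X$ holds a multiset of at most $2r^4$ *requests*. A request is a pair of distinct edges of $\delta(X)$. Let $s,t\in X$ be the inner ends of a most frequent request. If there are no requests, take any $s=t\in X$.

Call a non-singleton $Y\in\mathcal L$ with $Y\subseteq X$ *essential* if it meets every $s$–$t$ path of $G[X]$. The maximal inessential members of $\mathcal L$ inside $X$ are the *parts* of $X$. They partition $X$, and the $\mathcal L$-parent of each part is essential. The non-singleton parts become the children of $X$ in $\mathcal T$.

No child contains $s$ or $t$ or separates them. By Menger's theorem, $G_X$ has two $s$–$t$ paths with no contracted vertex in common. Divide the copies of the most frequent request as evenly as possible between these paths. Route every other request on any path of $G_X$.

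A request that visits a child $Y$ enters and leaves it by two edges of $\delta(Y)$, and so gives a request at $Y$. We also give $Y$ one new request for each pair in $\delta(Y)$. If $X$ had $p\le2r^4$ requests, then $Y$ has at most
$$p-\lfloor p/(2r^2)\rfloor+r^2\le2r^4 .$$
Each request at $X$ uses each edge of the piece of $X$ at most once. Expanding the new requests recursively proves (b).

For (a), let $Y^1,\dots,Y^q$ be the minimal essential sets, in the order in which a fixed $s$–$t$ path first meets them. Let $A_i$ be the set of vertices reachable from $s$ in $G[X]-Y^i$; it is empty if $s\in Y^i$. The set $A_i$ is a union of parts. All edges of $G[X]$ leaving it end in $Y^i$, so there are at most $r$ of them.

Let $i<j$. Then $Y^i\subseteq A_j$, since $Y^i$ is connected. Also $Y^j\cap A_i=\emptyset$. Otherwise $Y^j\subseteq A_i$, and following the fixed path from its last vertex in $Y^i\cup Y^j$ would put $t$ in $A_i$ or $A_j$. It follows that $A_i\subseteq A_j$. Put $A_0=\emptyset$, $A_{q+1}=X$ and $D_i=A_{i+1}\setminus A_i$.

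The parent $Y$ of a part in $D_i$ contains $Y^i$ or $Y^{i+1}$. Indeed, $Y$ is connected and contains some $Y^j$. If $j<i$, then $Y$ has vertices inside and outside $A_i$, so it meets and hence contains $Y^i$. If $j>i+1$, the same argument applies to $A_{i+1}$.

List $D_0,\dots,D_q$ in order. Within $D_i$, list first the parts whose parent contains $Y^i$, and then the others. The parents in each of these two classes form a chain, and we list each class by increasing parent.

For $0<i<q$, the second class has union $D_i\cap W$, where $W$ is the largest member of $\mathcal L$ containing $Y^{i+1}$ but not $Y^i$. For $i\in\{0,q\}$ there is only one class. Every prefix is therefore a Boolean combination of $A_i$, $A_{i+1}$, $W$, one set of a chain, and at most $2r$ parts. At most $(2r+4)r$ edges of $G[X]$ leave it. ■

### 2.2 Corridors and Cells

The *sites* of a block $X$ are the sets $Z_Y$ for its children $Y$, and the single vertices of $X$ lying in no child. Each site is a clique of at most $r$ vertices. Deleting $Z_X$ from the block and contracting the sites gives $G_X$.

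A *corridor* is a connected subgraph of a block induced by some of its sites. Its width is that of the order from Lemma 2.2, restricted to these sites.

**Lemma 2.3** *Let $R$ be a corridor of width at most $\gamma$. After subdividing some edges between sites, $R$ has a split along a path into pieces $R_1,\dots,R_m$ such that:*

(a) *each separator consists of at most $\gamma$ subdivision vertices, and the vertices of $R_i\cap R_{i+1}$ lie in one component of $R_i\cup R_{i+1}$;*

(b) *deleting its separators and its last site from $R_i$ leaves at most $4\gamma$ components, each a corridor of width at most $\gamma-1$.*

**Proof:** Draw the sites at the points $1,2,\dots$ of a line, with the edges between them as intervals. For half-integers $p<p'$, let $R[p,p']$ be the part drawn between them, with a new vertex wherever an edge passes over $p$ or $p'$. Call a component of it *long* if it reaches both $p$ and $p'$.

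Let $p_0=1/2$. Let $p_i>p_{i-1}$ be the first half-integer such that $R_i=R[p_{i-1},p_i]$ has at most one long component. Stop when all sites have been used.

If $p_i-1>p_{i-1}$, then $R[p_{i-1},p_i-1]$ has two long components. A component left by the deletion in (b) avoids one of them, and so misses an edge over each half-integer in this range. It also has an edge to a deleted vertex, and there are at most $4\gamma$ such edges. This proves (b).

Part (a) is clear if $m\le2$. Otherwise each component of $R_i\cup R_{i+1}$ reaches $p_{i-1}$ or $p_{i+1}$. A component that meets the middle separator therefore contains the long component of $R_i$ or that of $R_{i+1}$. If both long components exist, a shortest path of $R$ between the two outer separators joins them. ■

We now define *cells* and their *gates* recursively. A block $X$ is a cell of depth 0 whose gates are the vertices of $Z_X$. Deleting the gates of a cell leaves a bounded number of corridors. We split each by Lemma 2.3, and the resulting torsos are cells of the next depth. The gates of such a cell are the vertices of its separators and of its last site.

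Subdivision vertices and virtual edges are regarded as belonging to all enclosing cells. Let $\hat G$ be the union of the blocks at the end. We use three properties of this construction.

**(P1)** Each cell is connected and has a bounded number of gates. The depth is bounded, since the width drops at each level.

**(P2)** Each virtual edge has a *connector*: a walk between its ends that uses no virtual edges. Every edge is used a bounded number of times by all connectors together.

For separators between blocks, (P2) is Lemma 2.2(b). For a separator of a corridor, take a path from Lemma 2.3(a) and replace its edges inside sites by their connectors.

From now on we use a new order on the sites of a block. In each cell, list its gate site, if it has one, and then its corridors one after another. In each corridor, list the cells from left to right. The sites of every cell and every corridor form an interval. We order the vertices within each site arbitrarily.

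**(P3)** Between any two vertices of a cell there is a walk in the cell that visits the vertices of its sites in order and uses each edge a bounded number of times.

To obtain this walk, concatenate the walks of the cells of each corridor at separator vertices. Then join the corridor walks and the vertices of the gate site by a bounded number of paths. Each level adds a bounded amount to the multiplicity of an edge.

## 3 Routing in a Layered Graph

A *layered graph* has nonempty layers $Z_1,\dots,Z_m$, each of size at most $g$, and all edges between consecutive layers. The edges between $Z_j$ and $Z_{j+1}$ form *stage* $j$. A *strand* is a path with one vertex in each of an interval of layers, listed in increasing order. It may be a single vertex.

**Lemma 3.1** *Suppose that each of a collection of vertex pairs sends one unit of flow on strands, with total load $\phi$. Then each pair can be given a single strand so that every edge $e$ has load at most $\phi(e)+O(g^2)$.*

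**Proof:** For each pair using at least two strands, take the difference of the incidence vectors of two of them. If these vectors are linearly dependent, we can shift flow without changing any load until some strand loses all its flow. So assume they are independent.

A nonzero term of a determinant then assigns to each such pair a distinct edge of one of its strands. Thus each of these pairs is assigned a stage that it traverses, with at most $g^2$ pairs per stage. The other pairs keep their strands.

Delete the assigned stage from the flow of each pair, leaving a left part and a right part. Let $\psi$ be the load of the left parts. We route each left part from its first vertex to *any* vertex of its last layer. We sweep from left to right, and maintain that the number of parts arriving at a vertex is the floor or the ceiling of its $\psi$-inflow.

At most $g^2$ parts stop in any layer. Hence the number that must continue from a vertex $a$ is at most its $\psi$-outflow plus $1+g^2$. Send $\lfloor\psi(ab)\rfloor$ of them along each edge $ab$, as long as parts are available. At most $1+g^2+g$ remain at $a$.

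The number of parts traversing the stage equals its total $\psi$-load. So we can round the inflows of the next layer to integers with this sum, and distribute the remaining parts to meet these numbers. Each edge has excess $O(g^2)$.

Route the right parts symmetrically. Finally, join the two parts of each pair by an edge of its assigned stage. ■

The next lemma describes what a rounding process has to preserve. Each strand $\sigma$ of a finite family has values $y^0_\sigma=\frac12,\ y^1_\sigma,\dots,y^T_\sigma$ in $[0,1]$. The last value is 0 or 1, and a value stays fixed once it is 0 or 1. There are also sets $M_0\supseteq\dots\supseteq M_{T-1}$ of *marked* layers.

**Lemma 3.2** *Suppose that the following hold for some $\Delta\ge1$.*

(i) *The step from $y^t$ to $y^{t+1}$ preserves the total value through each vertex of a layer in $M_t$, and through each pair of vertices in two consecutive members of $M_t$.*

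(ii) *For each layer, at most $\Delta$ strands have an end in it and are fractional at a time when it is unmarked.*

(iii) *The sum of $y^T-y^0$ has absolute value at most $\Delta$ over the strands with any given first vertex, over those with any given last vertex, and over those traversing any given stage.*

*Then the strands with $y^T_\sigma=1$ can be replaced by strands with the same ends, so that each edge has load at most its $y^0$-load plus $O(g\Delta+g^2)$.*

**Proof:** Let $\ell\ge0$ be edge lengths with sum $\Lambda$, and let $d$ denote distance along strands. Let $s_\sigma,t_\sigma$ be the ends of $\sigma$. By Lemma 3.1 and Farkas' lemma, it suffices to prove
$$\sum_\sigma y^T_\sigma\,d(s_\sigma,t_\sigma)\le\sum_\sigma y^0_\sigma\,\ell(\sigma)+O(g\Delta)\Lambda.\tag{1}$$

Add a vertex $\bot$ before the first layer and a vertex $\top$ after the last, with edges of length zero. Put
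$$\beta(v)=d(\bot,v),\qquad\alpha(v)=d(v,\top)-d(\bot,\top).$$
Let $\kappa_j$ be the total length of stage $j$, with $\kappa_0=\kappa_m=0$. For $v\in Z_j$ let $\theta(v)=\kappa_{j-1}+\kappa_j$.

Changing one edge of a path shows that $\beta$ varies by at most $\kappa_{j-1}$ on $Z_j$. Likewise, the distance to any fixed later vertex varies by at most $\kappa_j$ on $Z_j$. A shortest $\bot$–$\top$ path meets $Z_j$ in a vertex $o_j$ with $\alpha(o_j)=-\beta(o_j)$. Consequently
$$0\le\alpha(v)+\beta(v)\le\theta(v).\tag{2}$$
If $a$ lies in an earlier layer than $b$, then a shortest $\bot$–$b$ path meets the layer of $a$. This fact and its mirror image give
$$d(a,b)\le\beta(b)-\beta(a)+\theta(a),\qquad d(a,b)\le\alpha(a)-\alpha(b)+\theta(b).\tag{3}$$
These inequalities also hold when $a=b$.

For a set $M$ of layers, let $v_1,\dots,v_p$ be the vertices of $\sigma$ in these layers. Define
$$\rho_\sigma(M)=\beta(v_1)+\sum_{i<p}d(v_i,v_{i+1})+\alpha(v_p),$$
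and put $\rho_\sigma(M)=0$ if $p=0$. By the triangle inequality and (2), $\rho_\sigma(M)$ does not increase when $M$ shrinks. By (2) and (3),
$$d(s_\sigma,t_\sigma)\le\rho_\sigma(M)-\beta(s_\sigma)-\alpha(t_\sigma)+\eta_\sigma(M),\tag{4}$$
where $\eta_\sigma(M)$ is the sum of $\theta$ over those of the two ends whose layer is not in $M$.

We can write $\rho_\sigma(M)$ as the sum of the terms $\alpha(v_i)+\beta(v_i)$ and the terms $d(v_i,v_{i+1})-\alpha(v_i)-\beta(v_{i+1})$. So (i) gives
$$\sum_\sigma(y^{t+1}_\sigma-y^t_\sigma)\rho_\sigma(M_t)=0.$$
Let $\tau(\sigma)$ be the last time at which $\sigma$ is fractional. It follows that $\sum_\sigma y^t_\sigma\,\rho_\sigma(M_{\min\{t,\tau(\sigma)\}})$ is nonincreasing in $t$. At $t=0$ it is at most $\sum_\sigma y^0_\sigma\big(\beta(s_\sigma)+\ell(\sigma)+\alpha(t_\sigma)\big)$.

Apply (4) with $M=M_{\tau(\sigma)}$. By (ii), the terms $\eta_\sigma$ sum to $O(\Delta)\Lambda$. To prove (1), it remains to bound
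$$\sum_\sigma(y^0_\sigma-y^T_\sigma)\big(\beta(s_\sigma)+\alpha(t_\sigma)\big).$$
For $s\in Z_j$ and $t\in Z_{j'}$ we have
$$\beta(s)+\alpha(t)=[\beta(s)-\beta(o_j)]+[\alpha(t)-\alpha(o_{j'})]-\sum_{j\le i<j'}\ell(o_io_{i+1}).$$
Group the first terms by first vertex, the second by last vertex, and the others by stage. By (iii), the total is at most $(2g+1)\Delta\Lambda$. ■

## 4 Rounding a Half-Integral Flow

An *item* $i$ has two terminals and two paths $P^1_i,P^0_i$ joining them, called its *routes*. We allow $P^0_i$ to be absent, and then call the item *optional*. Let $h(e)$ be half the number of routes containing $e$.

**Theorem 4.1** *Let $G$ be as in Lemma 2.1. For any family of items there is a random routing that serves every non-optional item, serves each optional item with probability $1/2$, and always has load at most $h(e)+O^*(1)$ on each edge $e$. Given profits, we can find in polynomial time an outcome that earns at least half the total profit of the optional items.*

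The paths of this routing need not be among the given routes.

### 4.1 Straightening the Routes

A separator $Z$ of a split divides the torsos into two sides. A path *crosses* $Z$ at $v$ if its two edges at $v$ lie on different sides. It is *straight* if it crosses each separator at most once.

Take a family of paths whose ends lie in no separator. We straighten them by treating the separators one at a time. To treat $Z$, cut each path at its crossings into subpaths $Q_1,\dots,Q_p$. For each even $j<p$, replace $Q_j$ by the virtual edge with the same ends on the side of $Q_1$. We call $Q_j$ a *detour* for that virtual edge and add it to the family.

This creates no new crossing of any separator, and preserves the first and last edge of each path. In the end all paths are straight. A detour begins and ends in the same torso, and so lies entirely in it.

We first straighten the routes in the split into blocks. For a virtual edge of a block $Y$ with ends in $Z_Y$, the detours lie in the parent block $X$. We pair them up to form new non-optional items, discarding one if their number is odd. The terminals of a new item lie in the site $Z_Y$ and are said to *belong* to $X$. An original terminal belongs to the block of which it is a site. Terminals of different items are counted separately.

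Each route now passes through the blocks on the tree path between its terminals. The highest of these is the *top block* of the item. Let $X$ be a block on this path. Each terminal of the item that belongs to $X$ or to a descendant gives an *entry* of $X$. So an item has two entries in its top block, and one in each of its other blocks.

The site of an entry is that of the terminal if the terminal belongs to $X$. It is $Z_Y$ if the terminal belongs to the subtree of a child $Y$. Each route, followed from that terminal, starts its passage through $X$ at a vertex of this site, called its *entry vertex*.

We next cut each route into *arms* and *traversals*. Its portion in a block other than the top block is an arm of that block, from an entry vertex to a gate. For the portion $P$ in the top block, start with $C$ equal to that block and proceed as follows.

- **(a)** If $P$ meets a gate of $C$, cut it at one such gate into two arms of $C$.
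- **(b)** Otherwise $P$ lies in a corridor of $C$. Straighten it in the split of that corridor. If it then lies in one cell, repeat with that cell as $C$.
- **(c)** If it does not, cut it at its crossings. The first and last subpaths are arms of their cells. The others are traversals of their cells, from gate to gate.

In this way every entry has one arm for each route of its item.

Number the gates of each cell from a bounded range, so that the number of a gate shows whether it is in the left separator, the right separator, or neither. The *type* of an entry of $X$ records:

- whether its terminal belongs to $X$, whether $X$ is the top block, and whether the item is optional;
- for each route, the position of the entry vertex in its site, the depth of the cell of its arm, the number of the gate where the arm ends, and whether the arm arose in case (c).

The number of types is bounded.

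Let $n_e$ be the number of detours created for a virtual edge $e$. Call a detour *remaining* if it was neither put into a new item nor discarded. The remaining detours for one virtual edge join two gates of one cell. Each cell contains a bounded number of such groups of its own.

Let $\hat h(e)$ be half the number of routes and remaining detours containing $e$. Then $\hat h(e)\le h(e)$ on non-virtual edges, and $\hat h(e)\le n_e/2$ on virtual edges.

**Lemma 4.2** *Suppose that in $\hat G$ we have a walk for each of some original items, and $\lfloor n_e/2\rfloor$ spare walks joining the ends of each virtual edge $e$. If their total load is at most $\hat h+O^*(1)$, then these items can be routed in $G$ with load at most $h+O^*(1)$.*

**Proof:** Match the uses of each virtual edge to distinct spare walks for that edge. Only a bounded number of its uses stay unmatched, and we replace these by its connector from (P2).

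Starting from the walks of the original items, repeatedly replace each matched use by its spare walk. Each spare walk is matched to at most one use, and the original walks to none. Hence the walks reached from the original ones form a forest. The process therefore ends, and uses each spare walk at most once. Shorten the resulting walks to paths and undo the subdivisions. ■

### 4.2 The Rounding Process

Each item, original or new, has a variable $z_i$, initially $1/2$. The route $P^1_i$ has *value* $z_i$, and $P^0_i$ has value $1-z_i$. An item, and its terminals and entries, are *fractional* while $0<z_i<1$.

We control two kinds of linear forms.

- For each block $X$, the form $\lambda_X$ is the sum of $z_i$ over the optional items crossing $Z_X$. It is zero for the root.
- For each block $X$, type $\tau$ and *position* $p\ge0$, the form $\mu_{X,\tau,p}$ is the sum of $z_i$ over the entries of type $\tau$ at the first $p$ sites of $X$.

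Let $K$ be a bounded integer, fixed in Lemma 4.3. Before each step, and at the end, we update the following data.

1. A block is *active* if more than $K$ fractional terminals belong to its subtree. A fractional entry of $X$ is *loose* if its terminal does not belong to the subtree of an active child of $X$.
2. A block is *open* until the first time it has at most one active child and at most $3K$ loose entries. It is then *closed* permanently. Its active child at that moment, if any, is its *heir*. Note that open blocks are active.
3. A cell in an open block is *heavy* if more than $K$ fractional entries are at its sites.
4. A separator $Z_X$ is *marked* if $X$ is active and either $X$ or its parent is open. A separator of a corridor is marked if one of its two cells is heavy.
5. A position $p$ of an open block is permanently *released* once it has an *anchor* $a<p$ with at most $K$ fractional entries at the sites $a+1,\dots,p$. There are two kinds of anchor. The first is a position $a$ such that some cell has the sites $a+1,\dots,b$, with $p<b$. The second exists while the block has exactly one active child $Y$, and is the index of the site $Z_Y$.

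The set of marked separators only shrinks. We *keep* the form $\lambda_X$ while $X$ is active. We keep $\mu_{X,\tau,p}$ while $X$ is open and $p$ is unreleased.

For a separator of a corridor, "routes crossing it" will mean only those cut there in case (c). Two marked separators are *neighbours* if they are consecutive among the marked separators of one corridor. They are also neighbours if one is $Z_X$ and the other is the nearest marked separator above it in $\mathcal T$.

A step chooses a nonzero direction, supported on the fractional items, that preserves:

- **(E1)** every kept form whose current value is an integer;
- **(E2)** the total value of routes crossing at any given vertex of a marked separator, and at any given pair of vertices of two neighbours.

We move in this direction, or its opposite, until an item becomes integral or another kept form becomes an integer. We choose between the two moves at random so that the expected change is zero. In the deterministic version we choose a move that does not decrease the profit of the optional items.

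The number of steps is at most the number of items plus the number of forms. While a form is kept, it stays between the floor and the ceiling of its initial value.

**Lemma 4.3** *For a suitable bounded $K$, the required direction exists whenever some item is fractional.*

**Proof:** Let $N\ge1$ items be fractional. If the root is inactive there are no equations, so assume it is active. Assign each of the $2N$ fractional terminals to the lowest active block whose subtree it belongs to. The loose entries of an active block correspond to distinct terminals assigned to it.

*Bunches.* We select disjoint sets of $K+1$ terminals, called bunches. In each closed active block with no active child, take one bunch from its assigned terminals.

In an open block, the unreleased positions cut the sequence of sites into *runs*. For each minimal heavy cell that contains no site of an active child, take its first $K+1$ fractional entries. They are loose, and they lie in one run because of the first kind of anchor.

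Suppose an open block with at most one active child has received no bunch. It has more than $3K$ loose entries, so it is heavy and must have exactly one active child $Y$. More than $K$ of its loose entries lie before $Z_Y$, or at $Z_Y$, or after $Z_Y$. Take the first $K+1$ of these as a bunch. They again lie in one run, where in the last case we use the second kind of anchor.

Let $b$ be the number of bunches, and let $a_X$ be the number of active children of $X$. Each leaf of the tree of active blocks has a bunch, so $b\ge1$. Each open block with $a_X\le1$ has one too. A block with $a_X\ge2$ satisfies $1+a_X\le3(a_X-1)$, and these numbers $a_X-1$ sum to less than the number of leaves. Hence
$$\sum_{X\text{ open}}(1+a_X)\le5b.\tag{5}$$

*The equations (E2).* Minimal heavy cells have disjoint sets of sites. Each contains a bunch or the site of an active child. By (5) and (P1), there are $O^*(1)\,b$ heavy cells. So there are $O^*(1)\,b$ marked separators, and $O^*(1)\,b$ equations (E2).

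*The equations (E1).* Consider a sequence of forms whose successive differences, on the fractional variables, are sums of terms $\pm z_i$ indexed by disjoint sets of terminals. Suppose $U$ terminals are used in all.

The difference of two consecutive integer-valued forms cannot involve exactly one terminal, because its value is an integer. So it is zero on the fractional variables or uses at least two terminals. The integer-valued forms in the sequence therefore have rank at most $1+U/2$.

Divide the active tree into upward paths, starting a new path at each leaf and each open block. There are at most $6b$ paths. Along one of them, successive forms $\lambda_X$ differ only in items having a terminal assigned to the upper block. That block is closed and has an active child, so it has no bunch.

For each open block and each type, list the forms $\mu$ at the unreleased positions. Break the list at every run containing a bunch or the site of an active child. By (5), this gives $O^*(1)\,b$ sequences in total. Their successive differences involve only loose entries outside the bunches.

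No terminal has been used twice, and no terminal of a bunch has been used. So all the equations together have rank at most
$$\tfrac12\big(2N-(K+1)b\big)+Ab,$$
where $A$ is a bounded integer independent of $K$. With $K=2A$, this is less than $N$. ■

Call an entry of $X$ a *through entry* if its terminal belongs to the subtree of the heir of $X$ and $X$ is not its top block. All other entries, and their arms, are *local*. Whether an entry of $X$ is local is determined by its site and type.

When $X$ closes, every fractional item with a local entry in $X$ has a loose entry there. Indeed, the two terminals of an item with top block $X$ cannot both belong to the subtree of the heir. Thus:
$$\text{once $X$ is closed, at most $3K$ fractional items have a local entry in $X$.}\tag{6}$$

**Lemma 4.4** *Between the start and the end of the process, each of the following changes by $O^*(1)$:*

(a) *each form $\lambda_X$;*

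(b) *the sum of $z_i$ over the local entries of a block with a given type and with site in a given interval.*

**Proof:** The form $\lambda_X$ changes by at most 1 while $X$ is active, and by at most $K$ afterwards. This proves (a).

For (b), fix $X$ and $\tau$. Let $\omega_p$ be the length of the range of $\mu_{X,\tau,p}$ up to the time $X$ closes. If $p$ is never released, then $\omega_p\le1$. If it is released with anchor $a$, then $\omega_p\le1+K+\omega_a$.

Follow the anchors leftwards from $p$. The second kind occurs at most once, because that anchor is always the same position. In consecutive uses of the first kind, the next cell contains the sites on both sides of the left end of the previous cell, and so has smaller depth. The sequence of anchors thus has bounded length, and $\omega_p$ is bounded.

Taking differences of these forms proves (b) up to the time $X$ closes. By (6), the later change is at most $6K$. ■

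### 4.3 Constructing the Paths

We associate layered graphs with the decomposition. Each corridor with at least two cells gives one, whose layers are its separators. Each maximal sequence $X_1,\dots,X_m$ of non-root blocks, with $X_j$ the heir of $X_{j+1}$, gives one whose layers are $Z_{X_1},\dots,Z_{X_m}$.

The vertices at which a route crosses the layers of one of these graphs form a strand, which has the value of the route. From now on we also call the arms of through entries traversals. Then the edges of strands correspond exactly to traversals, and every route is a concatenation of local arms and strands.

**Lemma 4.5** *Each of these layered graphs satisfies the hypotheses of Lemma 3.2 with bounded $g$ and $\Delta$.*

**Proof:** Separators have bounded size, and hypothesis (i) is (E2).

Consider a corridor. When one of its separators is unmarked, either the block is closed, or neither adjacent cell has more than $K$ fractional entries. A strand ending at this separator has a local entry in one of these two cells. Together with (6), this gives (ii).

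The strands with a given first or last vertex correspond to local entries of specified types in one cell. The strands traversing stage $j$ are those with first layer at most $j$, less those with last layer at most $j$. Each of these two sets corresponds to local entries of specified types in an interval of sites. So (iii) follows from Lemma 4.4(b), applied separately to the routes $P^1_i$ and $P^0_i$.

Now consider a sequence of blocks and an unmarked layer $Z_Y$. If $Y$ is inactive, at most $K$ fractional items cross $Z_Y$. Otherwise $Y$ and its parent $X$ are closed, and $Y$ is the heir of $X$. A strand starting at $Z_Y$ has a local entry in $Y$, and one ending there has a local entry in $X$. So (6) gives (ii).

The types of these local entries determine the first or last vertex of the strand. Lemma 4.4(b) thus gives the first two bounds in (iii). The strands traversing the stage just below $Z_X$ are those meeting $Z_X$, less those starting there. The total value of the strands meeting $Z_X$ is $\lambda_X$ plus a constant, since a non-optional item has total value 1. Lemma 4.4(a) gives the last bound. ■

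**Proof of Theorem 4.1:** Run the process, and call a route *selected* if its final value is 1. Every non-optional item has one selected route. An optional item has one with probability $1/2$. We rebuild the selected routes using single-commodity flows.

*Strands.* Replace the selected strands by those of Lemma 3.2. For gates $a,b$ of a cell, suppose there were originally $p$ traversals between them. The new strands use the edge $ab$ at most $p/2+O^*(1)$ times.

Sending $1/2$ on each original traversal gives an $a$–$b$ flow of value $p/2$. By the integrality of maximum flow, we obtain $\lfloor p/2\rfloor$ paths whose load exceeds that of this flow by at most 1. We route the remaining $O^*(1)$ uses on any path in the cell, which is connected.

*Remaining detours.* The same rounding turns the $n_e$ remaining detours for a virtual edge $e$ into $\lfloor n_e/2\rfloor$ spare walks.

*Local arms.* Fix a cell $C$ and a gate $q$. Send $1/2$ along each local arm of $C$ ending at $q$. At each entry vertex, consider the number of these arms that start there and are selected, minus half the number that start there. By Lemma 4.4(b), these differences have bounded partial sums in the order of the site vertices.

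Carry the differences, as a signed flow, along a walk from (P3) ending at $q$. This adds $O^*(1)$ to each edge of $C$. The result is a flow into $q$ that sends one unit from the entry vertex of each selected arm. By integrality, we obtain a path to $q$ for each selected arm, at a further cost of at most 1 per edge.

All local arms and strands have kept their ends. So the new paths concatenate to a walk for each selected route. The walks of the new items supply the spare walks for the virtual edges not yet covered.

The half-unit flows used above sum to $\hat h$. Each edge lies in a bounded number of cells, and in each cell we rounded a bounded number of flows. The total load is therefore at most $\hat h+O^*(1)$, and Lemma 4.2 applies.

Straightening creates at most one detour for each original crossing. All the other steps use linear algebra, linear programming or maximum flow on instances of polynomial size. The deterministic version of the process never decreases the profit. ■

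## 5 Arbitrary Fractional Solutions and Applications

**Proof of Theorem 1.1:** Let $x$ have $p$ positive path variables, and put $J=\lceil\log_2p\rceil$. We first make these variables multiples of $2^{-J}$.

For each demand $f$, lay out its variables as consecutive half-open intervals filling $[0,x_f)$. Choose $\xi$ uniformly in $[0,1)$. Give each path $2^{-J}$ times the number of points of $2^{-J}(\xi+\mathbb Z)$ in its interval. This preserves the expectation of $x_f$, keeps $x_f\le1$, and adds at most 1 to each load. In the deterministic version take $\xi=0$, which does not decrease any $x_f$.

For $j=J,J-1,\dots,1$, suppose all variables are multiples of $2^{-j}$. Subtract $2^{-j}$ from each odd multiple. For each demand, pair up the paths concerned to form items. If one is left over, make it an optional item. Apply Theorem 4.1, and add $2^{-(j-1)}$ to each path it returns.

The variables are now multiples of $2^{-(j-1)}$, and each load has grown by at most $2^{-(j-1)}O^*(1)$. A total $x_f$ changes only if it was an odd multiple of $2^{-j}$. It then moves by $\pm2^{-j}$ with equal probabilities, and so remains in $[0,1]$.

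After the last round we have a routing with the required probabilities. The errors form a geometric series with bounded sum. The support at most doubles in each round, so it stays polynomial. In the deterministic version, no round decreases the profit. ■

### 5.1 Large Capacities and Congestion

Write $c=c(k)$. Scaling an optimal solution of (LP) by $1-c/u_{\min}$ and applying Theorem 1.1 gives the following.

**Corollary 5.1** *For unit demands in an undirected graph of treewidth at most $k$ with $u_{\min}>c$, we can find in polynomial time a routing that respects all capacities and has profit at least $1-c/u_{\min}$ times the value of (LP).*

For fixed $k$, the dependence on $u_{\min}$ matches the hardness result for trees in [13].

An integer demand can be regarded as several unit demands. Applying Theorem 1.1 with all $x_f=1$ gives the next statement.

**Corollary 5.2** *Let $G$ be undirected with treewidth at most $k$. If integer demands can be routed fractionally within capacities $\alpha u_e$, then they have an integer multicommodity flow within capacities $\alpha u_e+c$.*

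In particular, the integer flow-cut gap of such a graph exceeds its fractional flow-cut gap by at most $c$. The question of relating these two gaps was raised by Chekuri, Shepherd and Weibel [8].

### 5.2 Demands of Arbitrary Size

We use the grouping technique of Kolliopoulos and Stein [12], in the manner of Corollaries 3.5 and 3.6 of [6].

**Corollary 5.3** *Let $G$ be undirected with treewidth at most $k$, and let $x$ be feasible for (LP) with arbitrary sizes.*

(a) *For each $\epsilon\in(0,1]$, there is a routing with profit at least that of $x$ and load at most $(1+\epsilon)x(e)+2c\,d_{\max}/\epsilon$. It routes every demand with $x_f=1$.*

(b) *If $d_{\max}\le\nu u_{\min}$ with $0<\nu<1/(9c)$, there is a routing that respects all capacities and has at least $1-3\sqrt{c\nu}$ times the profit of $x$.*

**Proof:** Let $D_t=d_{\max}(1+\epsilon)^{-t}$ for $t\ge0$. Apply Theorem 1.1 separately to the demands with sizes in $(D_{t+1},D_t]$, treating them as unit demands. Let $x^t(e)$ be the fractional load of this class with unit sizes. The resulting load is at most
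$$\sum_tD_t\big(x^t(e)+c\big)\le(1+\epsilon)x(e)+c\,d_{\max}\frac{1+\epsilon}{\epsilon}.$$
This proves (a).

For (b), take $\epsilon=\sqrt{c\nu}$ and apply (a) to $(1-3\epsilon)x$. The load is at most $(1+\epsilon)(1-3\epsilon)u_e+2\epsilon u_e\le u_e$. ■

For series-parallel graphs, part (a) replaces the factor 2 in [2] by $1+\epsilon$, at the price of a larger additive term.

## 6 Conclusions

Several questions remain. We have not tried to optimize the polynomial $c(k)$, and its true growth is unknown. Our method does not determine the best constant for trees, nor does it address the $3/2$-conjecture discussed in [6].

The proof connects the vertices of a separator by sending flow in both directions along edges, so it does not extend to directed graphs. It also does not give a purely additive bound of $O(d_{\max})$ for demands of arbitrary size. The obstacle is Lemma 4.3, which uses the fact that a sum with an integer value cannot have exactly one fractional term.

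Finally, it would be interesting to decide whether the $c$-relaxed integrality gap is 1 in planar graphs for some absolute constant $c$.
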